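# THE MULTIPLIER RULE AT NON-REGULAR POINTS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

In 1940 Goldstine[1] proved the multiplier rule, with the multiplier of the functional equal to unity, for the minimum of a functional $f$ subject to an operator equation $g(x)=0$. He supposed $g$ of class $C''$ and the minimizing point $x_0$ regular, that is, $g'(x_0)$ surjective, and he added a hypothesis on arcs or complementary subspaces. The theorem of Lusternik and Graves[2] makes this addition unnecessary. Robinson and Zowe and Kurcyusz[3] extended the regular case to side conditions $g(x)\in K$ with $K$ closed and convex. At non-regular points the rule is known under hypotheses of constant rank.[4] Ma and Blot[5] treat equations whose differential has complemented kernel and range, and Bednarczuk, Leśniewski and Rutkowski[6] treat finite and certain countable systems of equations and inequalities. The work closest to the present paper is that of Börgens, Kanzow, Mehlitz and Wachsmuth,[7] who carried the cone-continuity condition[8] over to Banach spaces. To pass from a minimum to the multiplier rule they assume a reflexive space, a weakly lower semicontinuous $f$, and a weak closedness property of the side condition.

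Here the rule is proved without regularity, constant rank, complements, reflexivity or weak continuity. The hypotheses concern the constant $\kappa(x)$ in the error bound for the side condition linearized with the differential $g'(x)$. This constant must be finite at $x_0$, but it may be unbounded near $x_0$. For $g$ of class $C''$ and any closed convex $K$, it suffices that $\kappa(x)\le 1/(\Lambda\|x-x_0\|)$ for some $\Lambda>\|g''(x_0)\|$, and the strict inequality is essential. If $g'$ has only a concave modulus of continuity $\omega$, the condition $\kappa(x)\,\omega(\|x-x_0\|)\to0$ suffices for all $K$ exactly when $\int_0 du/\omega(u)$ diverges. If $K$ is finite-dimensional, as it is for Goldstine's equation, class $C'$ and a weaker continuity condition suffice.

**1. The hypotheses.** Let $X$ and $Y$ be real Banach spaces, $X_0\subset X$ open, $K\subset Y$ closed and convex, and $g:X_0\to Y$ continuously Fréchet differentiable (of class $C'$). We consider local minima of a real function $f$ on
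$$S=\{x\in X_0: g(x)\in K\}.$$
After translations the point under study is $x_0=0$, and $g(0)=0\in K$. We write $A_x=g'(x)$, $A=A_0$, and $d$ for distance. The point $0$ satisfies the *multiplier rule* if there is an $L\in Y^*$ with
$$f'(0)+LA=0,\qquad L(k)\le0\quad(k\in K). \tag{1.1}$$

The set $M(x)=\{\xi:A_x\xi\in K\}$ is closed and convex and contains $0$. Fix any $r>0$, and let $\kappa(x)$ be the least constant such that
$$d(\xi,M(x))\le\kappa(x)\,d(A_x\xi,K)\qquad(\|\xi\|\le r), \tag{1.2}$$
with $\kappa(x)=\infty$ if there is none. For finite systems this is Hoffman's constant.[9] For $K=\{0\}$ it is finite exactly when $A_x$ has closed range, which Goldstine assumes throughout. We also put
$$e(x)=\sup\{d(\xi,M(x)):\ \xi\in M(0),\ \|\xi\|\le r/2\}\le r/2 .$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and nowhere else. It is an *Osgood modulus* if $\int_0^1du/\omega(u)=\infty$. We say that $g'$ has modulus $\omega$ if $\|A_x-A_z\|\le\omega(\|x-z\|)$ for $x,z$ near $0$. The following alternative hypotheses will be used, always together with $\kappa(0)<\infty$.

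(a) $K$ lies in a finite-dimensional subspace of $Y$, and $e(x)\to0$ as $x\to0$.

(b) $g'$ has an Osgood modulus $\omega$, and $\kappa(x)\,\omega(\|x\|)\to0$ as $x\to0$.

(c) $g$ is of class $C''$, and for some $\Lambda>\|g''(0)\|$ we have $\kappa(x)\le1/(\Lambda\|x\|)$ for all small $x\ne0$. Here $g''(0)$ has its norm as a bilinear map.

LEMMA 1.1. *If* (b) *or* (c) *holds, or if $\kappa$ is bounded near $0$, then $e(x)\to0$ as $x\to0$.*

The inequality $e(x)\le r\kappa(x)\|A_x-A\|$ settles every case but (c). In that case take $\xi\in M(0)$ with $\|\xi\|\le r/2$, and $\eta\in M(2x)$ with $\|\eta-\xi\|\le\|\xi\|$. Then
$$A_x\frac{\xi+\eta}2=\frac{A\xi+A_{2x}\eta}2+\frac{(A_x-A)(\xi-\eta)}2+\frac{(2A_x-A-A_{2x})\eta}2 .$$
The first term on the right is in $K$, and the last is $o(\|x\|)$ uniformly in $\eta$. We apply (1.2) to $(\xi+\eta)/2$, minimize over $\eta$, and maximize over $\xi$. This gives
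$$e(x)\le\tfrac12\bigl(1+\|g''(0)\|/\Lambda\bigr)\,e(2x)+o(1).$$
Since $e$ is bounded and the coefficient is less than one, the upper limit of $e(x)$ is zero.

LEMMA 1.2. *The function $\kappa$ is bounded near $0$ in each of the following cases:*

(i) *$0$ is interior to $AX-K$;*

(ii) *$K=\{0\}$, $Y$ is the direct sum of closed subspaces $AX$ and $Z$, and $A_xX\cap Z=\{0\}$ near $0$;*

(iii) *the side condition consists of finitely many scalar equations and active inequalities, and every subfamily of their gradients which includes those of the equations has constant rank near $0$.*

In case (i) the Robinson–Ursescu theorem[10] gives $a>0$ such that every vector of norm at most $a$ is $A\eta-k'$ with $\|\eta\|\le r$ and $k'\in K$. Let $r\|A_x-A\|\le a/2$, $\|\xi\|\le r$, $k\in K$ and $\delta=\|k-A_x\xi\|>0$. Write $a(k-A_x\xi)/\delta=A\eta-k'$, and put
$$s=\delta/(a+\delta),\qquad \xi_1=(1-s)\xi+s\eta,\qquad k_1=(1-s)k+sk'.$$
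Then $A_x\xi_1-k_1=s(A_x-A)\eta$ has norm at most $\delta/2$, and $\|\xi_1-\xi\|\le2r\delta/a$. Iteration gives $\kappa(x)\le4r/a$.

In case (ii) let $P$ project onto $AX$ along $Z$. The operators $PA_x$ and $A_x$ have the same kernel, and (i) applies to $Pg:X_0\to AX$.

In case (iii) we have $d(\xi,M(x))=\phi(\xi)$ for some $\phi$ of norm at most one in the polar cone of $M(x)$. By Carathéodory's reduction, $\phi$ is a combination, with the proper signs, of independent gradients which include a fixed basis for those of the equations. These gradients are independent at $0$ also. The coefficients are therefore bounded uniformly near $0$, and (1.2) follows.

Thus regularity and these constant rank hypotheses imply (b) and (c) when $g$ is of class $C''$, and imply (a) when $K$ is finite-dimensional. Two examples, with $x=(t,y)$ and $\xi=(\tau,\zeta)$ in the plane, show that our hypotheses go further.

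First, they do not imply the nonlinear error bound $d(x,S)\le C\,d(g(x),K)$, from which the rule is commonly derived. Require that $y^2=0$ and that both matrices
$$\begin{pmatrix}t^3/3\pm y&t^2/2\\ t^2/2&t\end{pmatrix}$$
be positive semidefinite. As quadratic forms, their differentials in the direction $\xi$ take the values $\pm\zeta$ at $(1,-t)$ and $\tau$ at $(0,1)$. Hence $M(x)$ is the ray $\zeta=0$, $\tau\ge0$, and $\kappa$ is bounded near $0$. But for $|y|\le t^3/12$ we have $d(x,S)=|y|$ and $d(g(x),K)=y^2$.

Second, they do not imply that $\kappa$ is bounded. Let $K$ be the positive cone of $\ell_\infty$, and let $g$ have the components $t$, $y$ and $2^{-n}y-b_n(x)$, $n\ge1$. Here $b_n\not\equiv0$ is smooth, is supported in the disc of radius $4^{-n-1}$ about $(4^{-n},0)$, and has derivatives up to the third order bounded by $8^{-n}$. Outside the discs $\kappa$ is bounded. In the $n$th disc, correcting $\xi$ by a multiple of $(1,1)$ shows that $\kappa\le C2^n$. Where $\partial b_n/\partial t>0$, the choice $\xi=(r,0)$ shows that $\kappa\ge2^{n-1}$. So $\kappa$ is unbounded but is $O(\|x\|^{-1/2})$, and (b) and (c) hold.

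**2. The simple problem.** Call $\xi$ *tangent* if $d(t\xi,S)=o(t)$ as $t\downarrow0$. In this section and the next we show that every $\xi\in M(0)$ is tangent. Since $M(0)$ is convex and contains $0$, only small $\xi$ need be considered. We begin with hypothesis (a), for which approximate solutions are needed.

LEMMA 2.1. *Let $c,t>0$. Suppose that the closed ball of radius $t(\|\xi\|+c)$ about $x$ lies in $X_0$, and that $d(\xi,M(u))<c$ at each of its points $u$. Then for every $\delta>0$ there is a point $u$ with*
$$\|u-x-t\xi\|\le ct,\qquad d(g(u)-g(x),tK)\le\delta t .$$

We use an ordering argument in the manner of Brézis and Browder.[11] Say that $(s',u')$ follows $(s,u)$ if $s\le s'\le t$ and
$$\|u'-u-(s'-s)\xi\|\le c(s'-s),\qquad d\bigl(g(u')-g(u),(s'-s)K\bigr)\le\delta(s'-s).$$
By the convexity of $K$ this is a partial order on the pairs following $(0,x)$. Along a chain $u$ is a Lipschitz function of $s$, and the limit as $s$ tends to its supremum is an upper bound. Hence there is a maximal pair $(s,u)$. If $s<t$, choose $\eta\in M(u)$ with $\|\eta-\xi\|<c$. Then $(s+h,u+h\eta)$ follows $(s,u)$ for small $h>0$, which is impossible. So $s=t$.

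LEMMA 2.2. *If $\kappa(0)<\infty$ and* (a) *holds, every $\xi\in M(0)$ is tangent.*

Put $r_1=r/4$, and take $\varepsilon>0$ with $(6\kappa(0)+4)\varepsilon\le1$. Choose a ball $\|u\|\le R$ in $X_0$ on which $\|A_u-A\|\le\varepsilon$ and $e(u)<\varepsilon r_1$. In computing $d(\eta,M(0))$ only points of norm at most $2\|\eta\|$ matter. Hence
$$d(\eta,M(u))\le\kappa(0)\|A\eta\|+e(u)\qquad(\|\eta\|\le r_1). \tag{2.1}$$

Call a triple $(z,\rho,s)$ *good* if $\|z\|+4\rho\le R$, if $s+4\rho/r_1\le1$, and if there are points $u_k$ with $\|u_k-z\|\le\rho$ and $d(g(u_k),sK)\to0$. We claim that there is then a good triple $(z',\rho/2,s+2\rho/r_1)$ with $\|z'-z\|\le\rho$.

The sequence $g(u_k)$ is bounded and approaches a finite-dimensional subspace. After passing to a subsequence we may therefore suppose that $\|g(u_k)-g(u_1)\|\le\varepsilon\rho$ for all $k$. Put $z'=u_1$, $t=2\rho/r_1$ and $\eta_k=(z'-u_k)/t$. Then $\|\eta_k\|\le r_1$, and the mean value inequality gives $\|A\eta_k\|\le3\varepsilon\rho/t=3\varepsilon r_1/2$. By (2.1), $d(\eta_k,M(u))<r_1/4$ for $\|u\|\le R$. Lemma 2.1, applied from $u_k$ in the direction $\eta_k$ with $c=r_1/4$, gives points $u_k'$ with
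$$\|u_k'-z'\|\le\rho/2,\qquad d(g(u_k')-g(u_k),tK)\to0 .$$
Since $sK+tK=(s+t)K$, the claim follows.

When this step is repeated, the centers converge to a point $x$ with $\|x-z\|\le2\rho$. All the sets $sK$ which occur lie in $K$, so that $g(x)\in K$ by continuity. Thus $d(z,S)\le2\rho$ for every good triple.

Now let $\xi\in M(0)$ and $\|\xi\|\le r/2$. By Lemma 2.1 the triple $(t\xi,\varepsilon r_1t,t)$ is good for all small $t>0$. Hence $d(t\xi,S)\le2\varepsilon r_1t$, and $\varepsilon$ may be taken arbitrarily small.

**3. The more general problem.** For arbitrary $K$ there is no compactness to use. We construct instead a sequence of polygons, each following the preceding one, as in Filippov's method for differential inclusions. The estimates are adapted from the uniqueness proofs of Osgood and Nagumo.[12]

LEMMA 3.1. *If* (b) *or* (c) *holds, every $\xi\in M(0)$ is tangent.*

We may suppose that $0<a=\|\xi\|\le\min(r,1)/2$. Let $V$ be the closed ball about $\xi$ of a small radius $\varepsilon\le a/2$. A point $z\in sV$ satisfies $(a-\varepsilon)s\le\|z\|\le s$. There is a $T_0\in(0,1]$ such that
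$$\kappa(z)\,\|A_z-A_y\|\,\|\eta\|\le\psi(s,\|z-y\|)\qquad(0<s\le T_0;\ \ y,z\in sV;\ \ \eta\in V), \tag{3.1}$$
where $\psi$ is as follows.

In case (c), $\psi(s,D)=qD/s$ with a constant $q<1$. Indeed $g'$ has a Lipschitz constant $\Lambda_1<\Lambda$ near $0$, and $q=\Lambda_1(a+\varepsilon)/[\Lambda(a-\varepsilon)]$ will do when $\varepsilon$ is small.

In case (b), $\psi(s,D)=p(s)\,\omega(D)/\omega(s)$, where $p\le1/2$ and $p(s)\to0$ as $s\to0$. Indeed concavity gives $\omega(s)\le(2/a)\,\omega(\|z\|)$ for $z\in sV$.

For $0<\tau\le T_0$ let $k(\tau)\ge1$ be a finite bound for $\kappa$ on the sets $sV$, $\tau\le s\le T_0$. Let $e^*(\tau)$ be the supremum of $e(x)$ for $\|x\|\le\tau$. By Lemma 1.1 it tends to zero with $\tau$. In case (c) put
$$\beta(\tau)=e^*(\tau)+2\tau/(1-q).$$
In case (b) let $\Omega(u)=\int_u^1ds/\omega(s)$, a decreasing bijection of $(0,\infty)$ onto the real line. Define $\Delta(\tau)$ by $\Omega(\Delta(\tau))=\Omega(\tau)/2-3/\omega(1)$, so that $\Delta(\tau)\to0$ with $\tau$, and put
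$$\beta(\tau)=e^*(\tau)+2\tau+\sup_{0<s\le T_0}p(s)\min\{1,\ \omega(\Delta(\tau))/\omega(s)\}.$$
In both cases $\beta(\tau)\to0$ as $\tau\to0$. Fix $T\in(0,T_0]$ with $\beta(T)\le\varepsilon/2$.

A *polygon of type $\tau$* will mean a continuous piecewise linear map $y:[0,T]\to X$ with $y(0)=0$ and $y'\in V$, such that
$$y'=\xi\ \text{ on }(0,\tau),\qquad d(A_{y(s)}y'(s),K)\le\tau/k(\tau)\ \text{ on }(\tau,T).$$
Since $V$ is convex, $y(s)\in sV$. We make the following claim: *if $y$ is of type $\tau$ and $\|y'-\xi\|\le\varepsilon-\beta(\tau)$, then for each $\tau'\in(0,\tau)$ there is a polygon $z$ of type $\tau'$ with $\|z'-y'\|\le\beta(\tau)$.*

To construct $z$, take a partition $\{s_i\}$ of $[\tau',T]$ of small mesh which contains $\tau$ and the vertices of $y$. Put $z(s)=s\xi$ on $[0,\tau']$. On $(s_i,s_{i+1})$ let $z'$ be an element of $M(z(s_i))$ whose distance from the slope $y'$ on that interval is at most $d(y',M(z(s_i)))+\tau$.

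We prove the bound for $z'-y'$ by induction on $i$. If it holds up to $s_i$, then on $[0,s_i]$ we have $z(s)\in sV$, and $D(s)=\|z(s)-y(s)\|$ has Lipschitz constant $\beta(\tau)\le1$. If $s_i<\tau$, then on the next interval $\|z'-y'\|\le e^*(\tau)+\tau\le\beta(\tau)$. If $s_i\ge\tau$, then (1.2) and (3.1) give on that interval
$$\|z'-y'\|\le2\tau+\psi(s_i,D(s_i)). \tag{3.2}$$
In case (c) the right side is at most $2\tau+q\beta(\tau)\le\beta(\tau)$.

In case (b), the function $\omega(D)/\omega(s)$ is uniformly continuous for $\tau\le s\le T$, $0\le D\le1$. For a small enough mesh, (3.2) on the earlier intervals therefore implies
$$D(t)\le Q(t):=4\tau+\int_\tau^t\frac{\omega(D(s))}{2\omega(s)}\,ds\qquad(\tau\le t\le s_i).$$
Hence $Q'/\omega(Q)\le1/(2\omega(t))$. Integrating, and using $\tau/\omega(\tau)\le1/\omega(1)$, we find
$$\Omega(Q(s_i))\ge\Omega(4\tau)-\Omega(\tau)/2\ge\Omega(\tau)/2-3/\omega(1).$$
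Thus $D(s_i)\le\min\{s_i,\Delta(\tau)\}$, and the right side of (3.2) is again at most $\beta(\tau)$.

Finally, $g'$ is uniformly continuous near $0$, and $A_{z(s_i)}z'\in K$ on $(s_i,s_{i+1})$. So $z$ is of type $\tau'$ if the mesh is small, and the claim is proved.

Now choose $T=\tau_0>\tau_1>\cdots$ tending to $0$, with $\beta(\tau_n)\le2^{-n-1}\varepsilon$. The polygon $y_0(s)=s\xi$ is of type $\tau_0$. The claim gives successively polygons $y_n$ of type $\tau_n$ with $\|y_{n+1}'-y_n'\|\le2^{-n-1}\varepsilon$. They converge uniformly to an arc $x(t)\in tV$. By the convexity of $K$,
$$d(g(y_n(t)),tK)\le\int_0^td(A_{y_n(s)}y_n'(s),K)\,ds=O(\tau_n).$$
Hence $g(x(t))\in tK\subset K$, and $d(t\xi,S)\le\varepsilon t$ for $t\le T$. This proves the lemma.

Lemmas 2.2 and 3.1 lead to the principal result.

THEOREM 3.1. *Let $X,Y$ be Banach spaces, $K$ closed and convex, and $g$ of class $C'$. Suppose that $\kappa(0)<\infty$ and that one of the hypotheses* (a), (b), (c) *holds. If $f$ is Fréchet differentiable at $0$ and has a local minimum there on $S$, then the multiplier rule* (1.1) *holds with*
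$$\|L\|\le\kappa(0)\,\|f'(0)\|.$$

Since every element of $M(0)$ is tangent, $f'(0)$ is non-negative on $M(0)$. With $c=\kappa(0)\|f'(0)\|$, it follows from (1.2) that
$$f'(0)\xi+c\,d(A\xi,K)\ge0\qquad(\|\xi\|\le r).$$
Replace $\xi$ by $s\xi$, divide by $s$, and let $s\downarrow0$. The same inequality results for all $\xi\in X$, with $K$ replaced by the closed cone $K_1$ which it generates. The function
$$P(y)=\inf_\xi\,[\,f'(0)\xi+c\,d(y+A\xi,K_1)\,]$$
is therefore sublinear and finite. It satisfies $-c\|y\|\le P(y)\le c\,d(y,K_1)$ and $P(-A\xi)\le f'(0)\xi$. The Hahn–Banach theorem gives a linear $L\le P$. Then $\|L\|\le c$ and $L\le0$ on $K$. The linear functional $f'(0)+LA$ is non-negative, and so vanishes.

**4. Sufficient conditions.** For an equation, Lemma 2.2 also extends Goldstine's conditions of the second order to the non-regular points at which (a) holds. The sufficiency below needs only a closed range and is known.[13] It is included to show that it matches the necessary condition.

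THEOREM 4.1. *Let $K=\{0\}$, let $f$ and $g$ be of class $C''$, and suppose that $\kappa(0)<\infty$ and* (a) *holds. Let $L$ be any functional satisfying* (1.1), *and put $F=f+Lg$. Then*
$$\liminf_{x\to0,\ x\in S\setminus\{0\}}\frac{2[f(x)-f(0)]}{\|x\|^2}=\inf\{F''(0)(\xi,\xi):A\xi=0,\ \|\xi\|=1\},$$
*empty infima being $+\infty$. In particular the right side is non-negative at a minimum, and if it is positive there is a strict local minimum.*

On $S$ we have $2[f(x)-f(0)]=F''(0)(x,x)+o(\|x\|^2)$. Since every $\xi$ with $A\xi=0$ is tangent, the left side does not exceed the right. For $x\in S$ we also have $d(x,M(0))\le\kappa(0)\|Ax\|=O(\|x\|^2)$, which gives the opposite inequality.

**5. Sharpness of the hypotheses.** The rates in (b) and (c) are tested on the real line, with $K=\{0\}$ and $f(x)=x$. For $g(x)=x^2/2$ we have $\kappa(x)=1/(\|g''(0)\|\,|x|)$ when $x\ne0$. For $g(x)=\int_0^x\omega(|s|)\,ds$ we have $\kappa(x)\,\omega(|x|)=1$ when $x\neq0$. In both cases $S=\{0\}$, $\kappa(0)=0$, and the rule fails. Thus $\Lambda=\|g''(0)\|$ cannot be allowed in (c), and boundedness of the product is not enough in (b).

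For a cone $K$, the bound for $L$ is the best possible for each individual $g$.

THEOREM 5.1. *Let $K$ be a cone. If every $f$ of class $C'$ with a minimum at $0$ on $S$ has a multiplier with $\|L\|\le c\|f'(0)\|$, then $\kappa(0)\le c$.*

For $L_1$ in the polar cone $K^\circ$, the function $-L_1g$ has a minimum at $0$ on $S$. Hence each $\phi$ in the cone $N=\{LA:L\in K^\circ\}$ equals $LA$ for some $L\in K^\circ$ with $\|L\|\le c\|\phi\|$. The intersection of $N$ with the closed unit ball is therefore weak\* compact. By the Krein–Šmulian theorem $N$ is weak\* closed, and so it is the polar cone of $M(0)$. Consequently $d(\xi,M(0))=\phi(\xi)$ for some $\phi\in N$ with $\|\phi\|\le1$, and $\phi(\xi)=L(A\xi)\le c\,d(A\xi,K)$.

The last theorem shows that neither Osgood's condition in (b) nor the finite dimension in (a) can be dropped.

THEOREM 5.2. *Let $\omega$ be any modulus with $\int_0^1du/\omega(u)<\infty$, and let $K$ be the positive cone of $\ell_\infty$. There is a map $g$ from a ball about $0$ in a separable Hilbert space into $\ell_\infty$, with $g(0)=0$, such that $g'$ has modulus $\omega$ and $\kappa$ is bounded, and yet the multiplier rule fails for a continuous linear $f$ having a minimum at $0$ on $S$.*

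The example rests on the failure of Peano's existence theorem in infinite dimensions, as known from Yorke and Godunov and, for non-Osgood moduli, from Shkarin.[14] We construct a suitable vector field and then realize its rays as the sets $M(x)$. The letters $c$ and $C$ denote positive constants. It suffices to obtain the modulus $C\omega$, since $g$ may be multiplied by a constant.

*A function whose infimum is not attained.* Let $H=L_2(0,1)$, with independent variable $\sigma$, and put
$$E_0(z)=\tfrac12(\|z\|^2-1)^2+\int_0^1\sigma\,(z-\tfrac12)^2\,d\sigma>0 .$$
With $\lambda=\|z\|^2-1$ we have $\tfrac12\nabla E_0=(\sigma+\lambda)z-\sigma/2$. Let $\gamma$ be the norm of this vector, and suppose that $\|z\|\le2$.

If $\lambda>0$, solving for $z$ gives $1<\|z\|\le\frac12+\gamma/\lambda$, so that $\lambda\le2\gamma$. If $\lambda=-b<0$, consider the interval $[b-b^2/256,\,b]$. On it $\sigma/2$ has norm at least $b^2/64$, and $(\sigma-b)z$ has norm at most $b^2/128$, so that $\gamma\ge b^2/128$. In every case $\lambda^2\le C\gamma$. Also $\|\sigma(z-\frac12)\|\le\gamma+2|\lambda|$, and $\gamma$ is bounded. Hence $E_0\le C\gamma^{1/2}$, that is,
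$$\|\nabla E_0\|^2\ge cE_0^4\qquad(\|z\|\le2). \tag{5.1}$$
For $\|z\|\ge2$ we have $\langle\nabla E_0,z\rangle\ge2\lambda\|z\|^2-\|z\|\ge1$.

Let $\chi$ be a smooth nonincreasing function of $\|z\|$, equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$. Take $m\ge1$ with $m\|z\|^2\ge E_0$ for $2\le\|z\|\le3$, and put
$$E=\chi E_0+(1-\chi)m\|z\|^2,\qquad W=-\chi\nabla E-(1-\chi)z .$$
Then $\langle\nabla E,z\rangle\ge1$ for $\|z\|\ge2$. Together with (5.1), this shows that $-\langle\nabla E,W\rangle$ is at least $cE^4$ for $\|z\|\le3$. It equals $2E$ for $\|z\|\ge3$.

Let $u_1$ be the supremum of $E$ for $\|z\|\le3$, and put
$$\theta(u)=u\exp\Bigl[-N\Bigl(\frac1u-\frac1{2u_1}\Bigr)_+^3\Bigr],\qquad\Theta=\theta\circ E .$$
The function $\theta$ is of class $C''$ on $(0,\infty)$, with bounded first and second derivatives. We have $\theta'/\theta\ge1/u$ everywhere, and $\theta'/\theta\ge3N/(4u^4)$ for $u\le u_1$. For a large constant $N$ it follows that
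$$\Theta>0,\qquad\langle\nabla\Theta,W\rangle\le-2\Theta\qquad\text{on }H. \tag{5.2}$$
The maps $\Psi=\Theta-m\|z\|^2$ and $B=W+z$ have bounded supports and bounded derivatives up to the second order.

*The vector field.* Let $X=\mathbb R\times H$, with points $x=(t,y)$. Put $\rho(t)=0$ for $t\le0$, and define $\rho(t)>0$ for $t>0$ by
$$\int_0^{\rho(t)}du/\omega(u)=t .$$
This is where the convergence of the integral is used. The function $\rho$ is of class $C'$, and $\rho'=\omega(\rho)$. For $t>0$ put
$$v(x)=\omega(\rho)B(y/\rho),\qquad G(x)=\rho^2\Theta(y/\rho)=m\|y\|^2+\rho^2\Psi(y/\rho),$$
and for $t\le0$ put $v=0$ and $G=m\|y\|^2$. Let $U(x)=(1,v(x))$, and let $X_0$ be an open ball about $0$ on which $\|v\|\le1$.

As a function of $(\rho,y)$, the term $\rho^2\Psi(y/\rho)$ has first derivatives $O(\rho)$ and bounded second derivatives. Hence $G$ is of class $C'$, and $G'$ has modulus $C\omega$. For $t>0$, (5.2) gives
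$$G'(x)U(x)=\rho\rho'\,\bigl[2\Theta+\langle\nabla\Theta,W\rangle\bigr](y/\rho)\le0, \tag{5.3}$$
and for $t\le0$ the left side is zero.

The field $v$ also has modulus $C\omega$. To see this, take two points at distance $\delta$, and let $\bar\rho$ be the larger of their values of $\rho$. The factors $\omega(\rho)$ differ by at most $C\omega(\delta)$. The factors $B(y/\rho)$, taken as zero when $\rho=0$, differ by at most $C\min(1,\delta/\bar\rho)$, since they are bounded and their derivatives in $(\rho,y)$ are $O(1/\rho)$. By concavity,
$$\omega(\bar\rho)\min(1,\delta/\bar\rho)\le\omega(\delta). \tag{5.4}$$
We may therefore fix $C_1$ with $\|v(x)-v(x')\|\le C_1\omega(\|x-x'\|)$ on $X_0$.

*The side conditions.* Let $\omega_1(u)=\int_0^1\omega(su)\,ds$. This is a modulus with $\omega/2\le\omega_1\le\omega$ and $u\omega_1'=\omega-\omega_1$. The function $\varphi(x)=t\,\omega_1(\|x\|)$ has the gradient
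$$\nabla\varphi(x)=\omega_1(\|x\|)\,(1,0)+(\omega-\omega_1)(\|x\|)\,\frac{t\,x}{\|x\|^2},\qquad\nabla\varphi(0)=0 .$$
This gradient has modulus $C\omega$, by the argument of (5.4) with $\|x\|$ in place of $\rho$. Since $t\langle x,(1,w)\rangle\ge-\|x\|^2/2$ when $\|w\|\le1$, we have
$$\langle\nabla\varphi(x),(1,w)\rangle\ge\omega(\|x\|)/4\qquad(\|w\|\le1). \tag{5.5}$$

Let $a$ range over a countable dense subset of $X_0$, and $n$ over a countable dense subset of the unit sphere of $H$. The components of $g$ are to be $t$, $-G$, and the functions
$$h_{a,n}(x)=\langle n,\,y-t\,v(a)\rangle+4C_1[\varphi(x-a)-\varphi(-a)] .$$
They all vanish at $0$, and their gradients are uniformly bounded and have a common modulus $C\omega$. Hence $g$ maps $X_0$ into $\ell_\infty$, and $g'$ has modulus $C\omega$.

By (5.5),
$$h_{a,n}'(x)U(x)\ge\langle n,v(x)-v(a)\rangle+C_1\omega(\|x-a\|)\ge0 .$$
With (5.3), this shows that $M(x)$ contains the ray through $U(x)$.

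Now let $\xi=(\tau,\zeta)$ and $\delta=d(A_x\xi,K)$. Every component of $A_x\xi$ is at least $-\delta$, and in particular $\tau\ge-\delta$. Letting $a\to x$ gives $\langle n,\zeta-\tau v(x)\rangle\ge-\delta$ for all $n$, so that $\|\zeta-\tau v(x)\|\le\delta$. Therefore $\|\xi-\tau_+U(x)\|\le3\delta$, and $\kappa(x)\le3$ on $X_0$.

Finally, a point of $S$ satisfies $t\ge0$ and $G\le0$. Since $G$ is positive except at the origin, $S=\{0\}$, and $f(x)=-t$ has a minimum there. If (1.1) held, applying it to $U(0)$ would give $L(AU(0))=1$. This is impossible because $AU(0)\in K$, and the theorem is proved.

---

[1] H. H. Goldstine, *Minimum problems in the functional calculus*, Bull. Amer. Math. Soc. 46 (1940), 142–149.

[2] L. Lusternik, Mat. Sbornik 41 (1934), 390–401; L. M. Graves, Duke Math. J. 17 (1950), 111–114.

[3] S. M. Robinson, SIAM J. Numer. Anal. 13 (1976), 497–513; J. Zowe and S. Kurcyusz, Appl. Math. Optim. 5 (1979), 49–62. Their rule needs only class $C'$. Theorem 3.1 contains it when $g'$ has an Osgood modulus or $K$ is finite-dimensional.

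[4] R. Janin, Math. Programming Study 21 (1984), 110–126.

[5] Ma Jipu, arXiv:1105.1880; J. Blot, *Rank theorem in infinite dimension and Lagrange multipliers*, arXiv:1710.02054.

[6] E. M. Bednarczuk, K. W. Leśniewski and K. E. Rutkowski, ESAIM Control Optim. Calc. Var. 27 (2021), article 9, and arXiv:2112.07460.

[7] E. Börgens, C. Kanzow, P. Mehlitz and G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim. 30 (2020), arXiv:1912.06531; see Proposition 3.3 and Theorem 4.6. Equations with uniformly closed ranges are among their applications. Their continuity condition does not require the uniformity in $\xi$ which (a) does, so their theorem is not contained in ours.

[8] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, SIAM J. Optim. 26 (2016), 96–110. For finite systems in finitely many variables, (a) is the polar form of their condition.

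[9] A. J. Hoffman, J. Research Nat. Bur. Standards 49 (1952), 263–265.

[10] S. M. Robinson, Math. Oper. Res. 1 (1976), 130–143. A multifunction between Banach spaces with closed convex graph is open at each point of its graph whose value is interior to its range.

[11] H. Brézis and F. E. Browder, Advances in Math. 21 (1976), 355–364.

[12] A. F. Filippov, SIAM J. Control 5 (1967), 609–621; W. F. Osgood, Monatsh. Math. Phys. 9 (1898), 331–345; M. Nagumo, Japan. J. Math. 3 (1926), 107–112.

[13] E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, Russian Math. Surveys 33, no. 6 (1978), 97–168.

[14] J. A. Yorke, Funkcial. Ekvac. 13 (1970), 19–21; A. N. Godunov, Functional Anal. Appl. 9 (1975), 53–55; S. A. Shkarin, Math. Nachr. 257 (2003), 87–98.
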